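# Attacking Stateless Linear Sketches: Tight Bounds on Rounds and Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much adaptivity is needed to break a linear sketch for the Euclidean norm in the model of Hardt and Woodruff. In that model, a hidden matrix $A$ with $r$ rows and an arbitrary decoder $f$ are fixed in advance, and each query $x$ is answered by $f(Ax)$. The best known attack on a $(1+\epsilon)$-approximation uses $\widetilde O(1+\epsilon^2r)$ rounds and $\widetilde O(r+\epsilon^2r^2)$ queries. Both bounds are nearly optimal if the decoder may keep state between queries. In the original, stateless model we improve each of them polynomially and give matching sketches.

- With a budget of $N\ge \mathrm{poly}(r)$ queries, the optimal number of rounds is $\Theta(1+(\epsilon^2r/\log N)^{1/3})$.
- For all sufficiently small $\epsilon$, the optimal number of queries is $\Theta(1+\epsilon^4r^2)$.

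The second attack also shows that every stateless mechanism for adaptive data analysis needs $\Omega(\sqrt T/\alpha^2)$ samples to answer $T$ statistical queries with error $\alpha$. Independent noise addition is therefore optimal among such mechanisms, up to logarithmic factors.

Our attacks treat the sketch as a multi-index model with an unknown link function. They build on the smoothing and influence PCA method of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis.

## 1 Introduction

**Linear Sketches and Adaptive Inputs.** A linear sketch compresses $x\in\mathbb R^n$ to $Ax\in\mathbb R^r$ and estimates a statistic of $x$ from $Ax$. A random matrix estimates the Euclidean norms of exponentially many vectors, provided that they are chosen in advance. Hardt and Woodruff [HW13] showed that this fails when queries depend on earlier answers: every sketch can be broken with $\mathrm{poly}(r)$ queries arranged in $r$ rounds.

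Following [ACS25], Cohen and Stemmer [CS26] gave an attack on $(1+\epsilon)$-approximation with $O(r+\epsilon^2r^2\log(2+\epsilon^2r))$ queries and $\widetilde O(1+\epsilon^2r)$ rounds.

**The Role of State.** If the decoder is unrestricted, these bounds are essentially final. A recent sketch answers $T$ adaptive queries with $\widetilde O(\sqrt T/\epsilon+1/\epsilon^2)$ rows [GLL+26]. For rounds, [HW13] argue that their bound is close to optimal because the sketch can use a fresh block of rows in each round. The same barrier is stated in [ACS25].

That argument needs a decoder that knows the current round. The sketches defined in [HW13] do not know it, since their answer is a function of $A$ and $Ax$ alone. Statelessness is also the natural model for a frozen embedding followed by a prediction head, or for a sketch served by replicas that do not coordinate.

For stateless sketches, the known bounds on the number of queries were $\widetilde\Omega(\epsilon^4r^2)$, from noise addition [BNS+16, HKM+20, Bla23], and the attack of [CS26]. We know of no earlier nontrivial lower bound on the number of rounds.

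**This Work: Sketches as Multi-index Models.** We study the quantitative form of the question of [HW13] in its original model.

**Question 1.1.** *How many rounds of adaptivity, and how many queries, are needed to break an arbitrary stateless linear sketch?*

The map $x\mapsto f(Ax)$ is a multi-index model whose link function is arbitrary. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [DKK+23] showed how to handle such functions in agnostic learning. Value queries give gradients of a Gaussian smoothing of the function. The second moment of those gradients, called the influence matrix, then identifies all the directions that matter. We use these ideas to answer both parts of Question 1.1.

### 1.1 Our Results

**Problem Definition.** Throughout, $r$ is at least a sufficiently large constant and $n\ge 2r$.

**Definition 1.2 (Stateless Sketches and Attacks).** A *stateless sketch* is a random pair $(A,f)$, drawn once. Here $A\in\mathbb R^{r\times n}$, and $f$ is a measurable, possibly randomized map from $\mathbb R^r$ to $\mathbb R$. A query $x$ receives the answer $a=f(Ax)$, computed with fresh coins. The answer is *$B$-correct* if $\|x\|\le a\le B\|x\|$.

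An *attack* knows $n,r,B$ and sees only the answers. It uses $R$ *rounds* if its queries form $R$ batches, each depending only on its own coins and the answers to earlier batches.

The decoder may depend on $A$ and may use unbounded computation.

#### 1.1.1 Rounds of Adaptivity

Our first result determines the trade-off between rounds and queries.

**Theorem 1.3 (Round Complexity).** *Let $B>1$, and let $R$ be an integer with $\max\{2,\ln B\}\le R\le r$.*

1. *There is an attack with $O(R)$ rounds and*
$$(rB)^{O(1)}\exp\big(O(r\ln^2B/R^3)\big)$$
*queries that, against every stateless sketch, does the following with probability at least $0.9$. It obtains an answer that is not $B$-correct, and it outputs a mixture of two Gaussians on which the sketch errs with probability at least $0.4$. Its running time is polynomial in its number of queries.*

2. *There is a stateless sketch, with a deterministic decoder, against which every attack with $R$ rounds and $N$ queries obtains an incorrect answer with probability at most $2NR\exp(-\Omega(r\ln^2B/R^3))$.*

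Taking $R^3$ to be a large or a small multiple of $r\ln^2B/\ln N$ gives the following.

**Corollary 1.4.** *Let $0<\epsilon\le1$ and $N\ge r^{C}$, for a universal constant $C$. The number of rounds needed to break every stateless $(1+\epsilon)$-approximate sketch with $N$ queries is*
$$\Theta\big(1+(\epsilon^2r/\log N)^{1/3}\big).$$

For constant accuracy and polynomially many queries, the answer is thus $\Theta((r/\log r)^{1/3})$, compared with the $r$ rounds of [HW13].

The attack uses only $2r$ coordinates, on which every $\ell_p$ norm is within a factor $\sqrt{2r}$ of the Euclidean norm. So $O((r\log r)^{1/3})$ rounds and $\mathrm{poly}(r)$ queries break any stateless $\mathrm{poly}(r)$-approximation of any $\ell_p$ norm, $1\le p\le\infty$.

#### 1.1.2 Number of Queries

**Theorem 1.5 (Query Complexity).** *There are constants $\epsilon_0,c,C>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

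1. *There is an attack with $\lceil C\epsilon^4r^2\rceil$ queries such that, for every stateless sketch, with probability at least $0.9$ at least half of the answers are not $(1+\epsilon)$-correct.*

2. *There is a stateless sketch that, against every attack with at most $c\epsilon^4r^2$ queries, gives only $(1+\epsilon)$-correct answers with probability at least $0.9$.*

Equivalently, $T$ adaptive queries require $\Theta(\sqrt T/\epsilon^2)$ rows. The rate of [GLL+26] is therefore impossible without state. For example, with $\widetilde O(1/\epsilon^2)$ rows their sketch answers $1/\epsilon^2$ queries, while a stateless sketch fails after polylogarithmically many.

**Application to Adaptive Data Analysis.** In this setting an analyst chooses a distribution $\mathcal D$ on a universe $\mathcal X$. A mechanism receives $r$ independent samples from $\mathcal D$ and must estimate $\mathbf E_{\mathcal D}[q]$ for adaptively chosen $q:\mathcal X\to\{\pm1\}$. The mechanism is *stateless* if each answer is a fixed randomized function of the sample and the current query. It may read the entire table of $q$.

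**Theorem 1.6 (Stateless Statistical Queries).** *There are constants $\alpha_0,C>0$ such that, for $0<\alpha\le\alpha_0$, some randomized analyst on a universe of size $\mathrm{poly}(r)$ asks $\lceil C\alpha^4r^2\rceil$ queries and has the following property. For every stateless mechanism with $r$ samples, with probability at least $0.9$ at least half of the answers have error greater than $\alpha$.*

The general lower bound for $T$ queries is of order $\sqrt T/\alpha$ samples [HU14, SU15], and independent noise achieves $\widetilde O(\sqrt T/\alpha^2)$ [BNS+16]. Theorem 1.6 closes this gap for all stateless mechanisms, up to logarithmic factors and without cryptographic assumptions.

| Resource | Best previous attack [CS26] (any decoder) | Stateless decoders (this work) |
|---|---|---|
| Rounds, with $\mathrm{poly}(r)$ queries | $\widetilde O(1+\epsilon^2r)$ | $\Theta(1+(\epsilon^2r/\log r)^{1/3})$ |
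| Queries | $O(r+\epsilon^2r^2\log(2+\epsilon^2r))$ | $\Theta(1+\epsilon^4r^2)$ |

*Table 1: The cost of breaking a $(1+\epsilon)$-approximate sketch with $r$ rows.*

The two bounds come from different attacks, and we do not claim that one attack attains both. As in [HW13], queries to the sketch are real vectors.

## 2 Technical Overview

### 2.1 Few Rounds via Influence PCA

We start from the standard Gaussian and stretch it until its typical norm has grown by a factor larger than $B$. While doing so, we keep the probability of a large answer almost unchanged. The sketch must then be wrong on either the first or the last distribution.

The influence matrix can be estimated in one round, and it shows which directions are safe to stretch. The difficulty, which does not arise in [DKK+23], is that the distribution moves. An influence matrix measured under one Gaussian may say nothing once the variance has changed by a factor much larger than $1+1/\sqrt r$.

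We therefore measure influence along an entire *trial* stretch by a factor $1+\delta$. If at most $m$ new directions are influential, we perform the stretch with those directions left out. The actual and trial distributions then differ in only $m$ dimensions. Transferring the measurement costs a factor $\exp(O(m\delta^2))$, independently of $r$.

If more than $m$ new directions are influential, we record them and do not move. This happens $O(r/m)$ times, because all gradients lie in the row space of $A$. Choosing $m=r/R$ and $\delta\approx(\ln B)/R$ gives $O(R)$ rounds and the exponent $m\delta^2\approx r\ln^2B/R^3$.

### 2.2 Few Queries via a Signed Gaussian Walk

The attacker knows $\|x\|$, so it can evaluate the error of the sketch. Let $h(x)\in[-1,1]$ be the expected error, normalized and clipped. Moving along $\ker A$ changes the norm but not the answer. Hence the smoothed gradient of $h$ has squared length $\Omega(1/(\epsilon^2r))$ wherever the sketch is accurate.

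We would like to follow this gradient, but our budget may be much smaller than the dimension. Instead, we query at a Gaussian offset $g$ and take a short step along $g$ or $-g$, with a sign biased by the observed error. We also reduce the smoothing variance by the variance of the step. A Hermite expansion shows that the expected gain is a sum of nonnegative terms, one of which is proportional to the squared gradient. After $T$ steps the gain is $\Omega(\sqrt T/(\epsilon^2r))$, and it cannot exceed $2$.

### 2.3 Matching Sketches

For rounds, we pass an estimate through $R$ confidence intervals of increasing width, each computed from its own block of rows. An accurate block hides all later blocks, so each round exposes at most one more block.

For queries, we add bounded noise to a Gaussian sketch. We compare the interaction with one in which half of the rows are never used.

## 3 Related Work

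**Comparison to Prior Work.** Gradient access through smoothing, and the use of influence PCA for an arbitrary bounded function, come from [DKK+23]. That work builds on zeroth-order optimization [NS17] and gradient outer products [XTLZ02, DMN21], and it does not consider sketching. The attack of [HW13] is also spectral, but extracts one direction per round. It was extended to integer sketches in [GLW+25].

Signed sums of noise vectors appear in [BH15, ACS25]. The attack of [ACS25] defeats one particular estimator. Our walk keeps querying the decoder around the current point, so it defeats whichever stateless decoder is in use. The walk can be viewed as a discrete relative of the Föllmer drift [Leh13].

The nested intervals in Section 8.1 are inspired by Nemirovski's shifted maximum for parallel optimization [Nem94], and they resemble Lepski's method [Lep90]. Section 8.2 combines the classical ghost-sample argument with a change of measure in the spirit of max-information [DFH+15]. Its bound was known up to logarithmic factors, and we include it to make Theorem 1.5 tight.

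**Restricted Mechanisms.** Dwork, Naor and Vadhan [DNV12] separated stateless from stateful mechanisms under differential privacy. In adaptive data analysis, stronger accuracy lower bounds are known in a restricted Gaussian model [WLF16] and for mechanisms that must also be accurate on the sample [LT25]. Theorem 1.6 assumes neither privacy nor sample accuracy. Its proof first treats mechanisms that see a query only on the sample, as in [HU14].

## 4 Roadmap, Notation, and Preliminaries

### 4.1 Roadmap

Section 5 develops the influence matrix of a trial stretch. Section 6 proves Theorem 1.3(1). Section 7 proves Theorems 1.5(1) and 1.6. Section 8 constructs the two matching sketches.

### 4.2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_V$ for the orthogonal projector onto $V$. The vectors $g,g'$ are independent standard Gaussians. The function $\mathrm{clip}$ maps a real number to the nearest point of $[-1,1]$. The letters $c,C$ denote positive universal constants whose values may change.

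In the attacks on sketches we fix $(A,f)$ and query only the first $2r$ coordinates. We may therefore assume there that $n=2r$.

For bounded measurable $h$, let $h_\sigma(z)=\mathbf E[h(z+\sigma g)]$. We use three standard facts.

**Fact 4.1 (Stein's Identity).** *The function $h_\sigma$ is smooth, $\nabla h_\sigma(z)=\sigma^{-1}\mathbf E[h(z+\sigma g)g]$, and $\|\nabla h_\sigma\|\le\|h\|_\infty/\sigma$. If $F:\mathbb R\to\mathbb R$ is Lipschitz and $\zeta\sim\mathcal N(0,1)$, then $\mathbf E[F(\zeta)\zeta]=\mathbf E[F'(\zeta)]$.*

**Fact 4.2 (Hermite Expansion).** *Every $H\in L^2(\mathcal N(0,I))$ has an orthogonal expansion $H=\sum_{j\ge0}H_j$, where $H_j$ has the parity of $j$ and $\mathbf E[H_1^2]=\|\mathbf E[H(g)g]\|^2$. The Ornstein–Uhlenbeck operator $U_\rho H(z)=\mathbf E[H(\rho z+\sqrt{1-\rho^2}\,g)]$ satisfies $U_\rho H=\sum_j\rho^jH_j$.*

**Fact 4.3 (Concentration).** *For $0<s\le1$, $\Pr[|\ln(\chi_k^2/k)|>s]\le2e^{-cks^2}$. If $(1+\beta)/2\sim\mathrm{Beta}(k/2,k/2)$, then $\Pr[|\beta|>s]\le2e^{-cks^2}$ for all $s>0$.*

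## 5 From Value Queries to Influence Matrices

Let $h:\mathbb R^n\to[0,1]$, and suppose that a query at $y$ returns an independent bit with mean $h(y)$. Put $\tilde h=h_{1/\sqrt2}$, so that $\|\nabla\tilde h\|^2\le2$.

**Definition 5.1 (Influence Along a Stretch).** For an orthogonal projector $P$, let $\nu_s^P=\mathcal N(0,I/2+s^2P)$. For $0<\delta\le1$, define
$$M(h,P,\delta)=\mathbf E_s\,\mathbf E_{z\sim\nu_s^P}\big[\nabla\tilde h(z)\nabla\tilde h(z)^\top\big],$$
where $s$ is uniform on $[0,\sqrt\delta]$.

**Lemma 5.2 (Estimation in One Round).** *With $2q$ nonadaptive queries, one can compute $\widehat M\succeq0$ such that $\mathbf E\|\widehat M-M(h,P,\delta)\|_F^2\le4n^2/q$.*

*Proof.* Draw $s$ and $z$ as in Definition 5.1. Query $z+g/\sqrt2$ and $z+g'/\sqrt2$, obtaining bits $b$ and $b'$. By Fact 4.1, the matrix $bb'(gg'^\top+g'g^\top)$ has conditional mean $\nabla\tilde h(z)\nabla\tilde h(z)^\top$. Its expected squared Frobenius norm is at most $4n^2$.

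Average $q$ independent copies and project onto the positive semidefinite cone. The projection cannot increase the Frobenius distance to $M(h,P,\delta)$. ∎

The next lemma shows that influence measured along $P$ controls a stretch along a slightly smaller projector.

**Lemma 5.3 (Stretching Low-Influence Directions).** *Let $M=M(h,P,\delta)$. Let $P'$ be the orthogonal projector onto a subspace of codimension at most $m$ in the range of $P$. Then*
$$\Big|\mathbf E_{\mathcal N(0,I+\delta P')}[h]-\mathbf E_{\mathcal N(0,I)}[h]\Big|\le\sqrt n\,\Big(2e^{2m\delta^2}\,\mathrm{tr}(P'M)\Big)^{1/4}.$$

*Proof.* Let $\psi=\|P'\nabla\tilde h\|^2$, so that $0\le\psi\le2$. Let $z_s=g/\sqrt2+sP'g'$. Then $z_s\sim\nu_s^{P'}$, and $\mathbf E[\tilde h(z_s)]$ is the mean of $h$ under $\mathcal N(0,I+s^2P')$. By Cauchy–Schwarz, the left side of the claimed inequality is
$$\Big|\int_0^{\sqrt\delta}\mathbf E\big[P'\nabla\tilde h(z_s)\cdot g'\big]\,ds\Big|\le\sqrt{n\delta}\,\big(\mathbf E_s\mathbf E_{\nu_s^{P'}}[\psi]\big)^{1/2}.\tag{1}$$

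In a suitable basis, $\nu_s^{P'}$ and $\nu_s^P$ are product measures that differ in at most $m$ coordinates. In each such coordinate, the variance under $\nu_s^P$ is larger by the factor $1+a$, where $a=2s^2\le2\delta$. A one-dimensional Gaussian integral gives
$$\mathbf E_{\nu_s^P}\Big[\Big(\frac{d\nu_s^{P'}}{d\nu_s^P}\Big)^2\Big]\le\Big(\frac{1+a}{\sqrt{1+2a}}\Big)^m\le(1+a^2)^{m/2}\le e^{2m\delta^2}.$$
Cauchy–Schwarz and $\psi^2\le2\psi$ now yield
$$\mathbf E_{\nu_s^{P'}}[\psi]\le\big(2e^{2m\delta^2}\,\mathbf E_{\nu_s^P}[\psi]\big)^{1/2}.$$
Average over $s$ using Jensen's inequality, note that $\mathbf E_s\mathbf E_{\nu_s^P}[\psi]=\mathrm{tr}(P'M)$, and substitute in (1). ∎

## 6 Breaking a Sketch in Few Rounds

In this section we prove Theorem 1.3(1). For a sufficiently large constant $C_0$, set
$$\ell=\ln B+\frac1{\sqrt r},\qquad\delta=\frac{\ell}{2R},\qquad m=\frac rR,\qquad\eta=(rB)^{-C_0}e^{-2m\delta^2}.$$
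The assumptions on $R$ give $\delta\le1$ and $m\le r/2$. Define
$$\theta=B\sqrt{n(1+5/\sqrt r)},\qquad\varphi(x)=\Pr[f(Ax)>\theta].$$
One query at $x$ yields a bit with mean $\varphi(x)$.

The attack maintains the distribution $\mathcal N(0,SS^\top)$, together with a matrix $\Gamma$ that records the influence found so far.

> **Algorithm 1: Stretching with Influence PCA**
>
> Set $S=I$ and $\Gamma=0$. Repeat the following until $320R$ stretching rounds have occurred. Abort if $7R$ learning rounds occur first.
>
> 1. Let $h(y)=\varphi(Sy)$. Let $P$ project onto the span of the eigenvectors of $\Gamma$ with eigenvalue at most $\eta^2$.
> 2. Estimate $M=M(h,P,\delta)$ by $\widehat M$, using Lemma 5.2 with $q=\lceil\eta^{-7}\rceil$.
> 3. Let $V$ be the span of the eigenvectors of $P\widehat MP$ with eigenvalue greater than $\eta$.
> 4. *Learning round.* If $\dim V>m$, set $\Gamma\leftarrow\Gamma+\widehat M$.
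> 5. *Stretching round.* Otherwise, let $P'=P-P_V$ and $D=(I+\delta P')^{1/2}$. Set $S\leftarrow SD$ and $\Gamma\leftarrow D\Gamma D$.
>
> Output the equal mixture of $\mathcal N(0,I)$ and $\mathcal N(0,SS^\top)$.

There are at most $327R$ rounds. Since $2m\delta^2\le(r\ln^2B+1)/R^3$, the number of queries and the running time are as claimed.

By Lemma 5.2 and Markov's inequality, with probability at least $1-327R\cdot4n^2\eta\ge0.99$, every round satisfies
$$\|\widehat M-M\|\le\eta^3.\tag{2}$$
We assume (2) for the rest of the section.

### 6.1 Bounding the Number of Learning Rounds

**Proposition 6.1.** *In every round $\operatorname{rank}P\ge r$, and Algorithm 1 does not abort.*

*Proof.* At any time, $\Gamma$ is a sum of at most $7R$ terms $W^\top\widehat MW$, one for each learning round. Here $W$ is the product of the matrices $D$ applied after that round, so
$$\|W\|^2\le(1+\delta)^{320R}\le e^{160\ell}.$$
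Let $\Gamma^\circ$ be the same sum with each $\widehat M$ replaced by $M$. By (2), the bound $\|M\|\le2$, and the choice of $C_0$,
$$\|\Gamma-\Gamma^\circ\|\le7Re^{160\ell}\eta^3\le\eta^2,\qquad\|\Gamma\|\le21Re^{160\ell}\le\frac1{2\eta}.\tag{3}$$

The function $\varphi(Sy)$ depends only on $ASy$, and so does its smoothing. Hence the range of each $M$ lies in the range of $S^\top A^\top$, for the matrix $S$ of its round. Since $SW$ is the current value of $S$, the range of $\Gamma^\circ$ lies in the range of the current $S^\top A^\top$. Thus $\operatorname{rank}\Gamma^\circ\le r$. By (3) and Weyl's inequality, at most $r$ eigenvalues of $\Gamma$ exceed $\eta^2$. This gives $\operatorname{rank}P\ge n-r=r$.

For the second claim, consider the potential $\Phi=\ln\det(I+\Gamma/\eta^2)$. It starts at $0$. By (3), it is always at most $n\ln(\eta^{-3})=6r\ln(1/\eta)$.

A stretching round does not decrease $\Phi$, because $D^2\succeq I$ and
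$$\det(I+D\Gamma D/\eta^2)=\det(I+\Gamma^{1/2}D^2\Gamma^{1/2}/\eta^2).$$
In a learning round, we use $(\eta^2I+\Gamma)^{-1}\succeq P/(2\eta^2)$. The increase in $\Phi$ is
$$\ln\det\Big(I+\widehat M^{1/2}(\eta^2I+\Gamma)^{-1}\widehat M^{1/2}\Big)\ge\ln\det\Big(I+\frac{P\widehat MP}{2\eta^2}\Big)\ge m\ln\frac1{2\eta}.$$
After $7R$ learning rounds we would have $\Phi\ge7r\ln(1/(2\eta))>6r\ln(1/\eta)$, a contradiction. ∎

### 6.2 Proof of Theorem 1.3(1)

Let $\mathcal D_0=\mathcal N(0,I)$ and $\mathcal D_1=\mathcal N(0,SS^\top)$, for the final $S$.

**Large answers are almost equally likely under both distributions.** In a stretching round, $\|P'\widehat MP'\|\le\eta$. By (2), $\mathrm{tr}(P'M)\le2n\eta$. The round replaces $\mathbf E[\varphi(Sg)]=\mathbf E[h(g)]$ by $\mathbf E[h(Dg)]$, where $Dg\sim\mathcal N(0,I+\delta P')$. Summing the bound of Lemma 5.3 over the stretching rounds gives
$$\big|\mathbf E_{\mathcal D_1}[\varphi]-\mathbf E_{\mathcal D_0}[\varphi]\big|\le320R\sqrt n\,\big(4n(rB)^{-C_0}\big)^{1/4}\le0.1.\tag{4}$$

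**The norms are separated.** By Chebyshev's inequality, $|\|g\|^2/n-1|<5/\sqrt r$ with probability at least $0.96$. In particular, $B\|x\|\le\theta$ with probability at least $0.96$ under $\mathcal D_0$.

By Proposition 6.1, every $P'$ has rank at least $r-m\ge n/4$. Since $\ln(1+\delta)\ge\delta/2$,
$$|\det S|^{2/n}\ge(1+\delta)^{80R}\ge e^{20\ell}.$$
Among sets of a given volume, the centered ball has the largest Gaussian measure. Applying this to the ellipsoid $\{y:\|Sy\|\le\theta\}$ gives
$$\Pr[\|Sg\|\le\theta]\le\Pr\big[\|g\|^2\le\theta^2e^{-20\ell}\big]\le0.04.$$
The last step uses $\theta^2e^{-20\ell}\le ne^{-15/\sqrt r}\le n(1-5/\sqrt r)$.

**Conclusion.** An answer above $\theta$ is incorrect when $B\|x\|\le\theta$. An answer at most $\theta$ is incorrect when $\|x\|>\theta$. So the error probabilities under $\mathcal D_0$ and $\mathcal D_1$ are at least $\mathbf E_{\mathcal D_0}[\varphi]-0.04$ and $1-\mathbf E_{\mathcal D_1}[\varphi]-0.04$, respectively. By (4), their average exceeds $0.4$.

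A final round of ten independent queries from the mixture obtains an incorrect answer with probability at least $0.99$. ∎

## 7 Breaking a Sketch with Few Queries

### 7.1 The Signed Gaussian Walk

Let $h:\mathbb R^n\to[-1,1]$ be measurable, and suppose that a query at $x$ returns an independent sign with mean $h(x)$.

> **Algorithm 2: Signed Gaussian Walk**
>
> The input is a starting point $X_0$ and a number of steps $T$. Put $\sigma_t^2=2-t/T$. For $t=0,\dots,T-1$:
>
> 1. Draw $g_t\sim\mathcal N(0,I)$ and query $x_t=X_t+\sigma_tg_t$, obtaining a sign $s_t$.
> 2. Set $X_{t+1}=X_t+s_tg_t/\sqrt T$.

Let $u_t=\mathbf E[s_tg_t\mid X_t]$. By Fact 4.1, $u_t=\sigma_t\nabla h_{\sigma_t}(X_t)$. We show that this gradient is small at most steps, with a bound that does not depend on the dimension.

**Proposition 7.1.** *For every such $h$, we have $\sum_{t<T}\mathbf E\|u_t\|^2\le3\sqrt T$. Consequently,*
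$$\frac1T\sum_{t<T}\mathbf E\|u_t\|\le2T^{-1/4},\qquad\text{and}\qquad\mathbf E\|X_t-X_0\|^2\le2n+6\sqrt T\quad\text{for all }t\le T.$$

*Proof.* Condition on $X_t$. Put $H(g)=h(X_t+\sigma_tg)$ and $\rho=1/(\sigma_t\sqrt T)$. Since $\sigma_{t+1}^2=\sigma_t^2-1/T$,
$$h_{\sigma_{t+1}}(X_t+z/\sqrt T)=U_\rho H(z)\qquad\text{for every }z.$$
By Fact 4.2,
$$U_\rho H(s_tg_t)=\sum_{j\text{ even}}\rho^jH_j(g_t)+s_t\sum_{j\text{ odd}}\rho^jH_j(g_t).$$
The first sum has mean $\mathbf E[H]=h_{\sigma_t}(X_t)$. For the second, we use $\mathbf E[s_t\mid g_t]=H(g_t)$ and orthogonality. This gives
$$\mathbf E[h_{\sigma_{t+1}}(X_{t+1})\mid X_t]-h_{\sigma_t}(X_t)=\sum_{j\text{ odd}}\rho^j\,\mathbf E[H_j^2]\ge\frac{\|u_t\|^2}{\sqrt{2T}}.$$
Take expectations and sum over $t$. The left side telescopes to at most $2$, so $\sum_t\mathbf E\|u_t\|^2\le2\sqrt{2T}\le3\sqrt T$.

The first consequence follows by Cauchy–Schwarz. For the second, write
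$$X_t-X_0=\frac1{\sqrt T}\sum_{i<t}(s_ig_i-u_i)+\frac1{\sqrt T}\sum_{i<t}u_i.$$
The first term is a martingale with second moment at most $n$. The second term has squared norm at most $\sum_{i<T}\|u_i\|^2$. ∎

The telescoping requires the same function $h$ at every step. This is where statelessness is used.

### 7.2 Proof of Theorem 1.5(1)

Let $T=\lceil C_1\epsilon^4r^2\rceil$ for a large constant $C_1$. Choosing $\epsilon_0$ small and $r$ large ensures $3\sqrt T\le n$. Put $\Lambda=2\cdot10^5\epsilon n$.

Run Algorithm 2 from $X_0\sim\mathcal N(0,100^2I)$. When a query $x$ receives the answer $a$, generate a sign with mean
$$\xi=\mathrm{clip}\Big(\frac{\|x\|^2-a^2}{\Lambda}\Big).$$
Since the sketch is stateless, this is an oracle for the fixed function $h(x)=\mathbf E[\xi\mid x]$.

**The walk keeps a large kernel component.** Fix an $r$-dimensional subspace $K\subseteq\ker A$ and a step $t$. For large $r$, with probability at least $0.99$,
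$$\|P_KX_0\|\ge50\sqrt n,\qquad\|X_0\|\le150\sqrt n,\qquad\|\sigma_tg_t\|\le25\sqrt n.$$
Proposition 7.1 gives $\mathbf E\|X_t-X_0\|^2\le4n$, so $\|X_t-X_0\|\le25\sqrt n$ with probability at least $0.99$. Hence, with probability at least $0.98$,
$$\|P_KX_t\|\ge25\sqrt n\qquad\text{and}\qquad\|x_t\|\le200\sqrt n.\tag{5}$$

Let $a_t$ be the answer to $x_t$. Let $E_t$ be the event $|\|x_t\|^2-a_t^2|<\Lambda$, and put $\pi_t=\Pr[E_t\mid X_t]$. A correct answer satisfies $|\|x_t\|^2-a_t^2|\le3\epsilon\|x_t\|^2$. So correctness and (5) together imply $E_t$.

**Accuracy forces a large gradient.** Condition on $X_t$, and suppose that $\mu=\|P_KX_t\|\ge25\sqrt n$. Let $w=P_KX_t/\mu$ and $\zeta=g_t\cdot w$. Then
$$x_t=x^\perp+(\mu+\sigma_t\zeta)w,\qquad x^\perp\perp w.$$
Because $Aw=0$, the pair $(x^\perp,a_t)$ is independent of $\zeta$. Stein's identity in the variable $\zeta$ gives
$$u_t\cdot w=\mathbf E[\xi\zeta]=\frac{2\sigma_t}{\Lambda}\,\mathbf E\big[\mathbb 1_{E_t}(\mu+\sigma_t\zeta)\big]\ge\frac{2\sigma_t}{\Lambda}(\mu\pi_t-\sigma_t).$$
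Since $1\le\sigma_t\le\sqrt2$, it follows that $\pi_t\le4000\epsilon\sqrt n\,\|u_t\|+0.01$.

Combining the two steps,
$$\Pr[a_t\text{ is correct}]\le0.03+4000\epsilon\sqrt n\;\mathbf E\|u_t\|.$$
By Proposition 7.1, the expected fraction of correct answers is at most $0.03+8000\epsilon\sqrt n\,T^{-1/4}$. This is at most $0.05$ for large $C_1$. Markov's inequality completes the proof. ∎

### 7.3 Proof of Theorem 1.6

Let $n=2r$ and $T=\lceil C_1\alpha^4r^2\rceil$, for a large constant $C_1$. We may assume $\alpha\ge2/n$, since raising $\alpha$ to this value leaves $T=1$ for large $r$. Choosing $\alpha_0$ small ensures $3\sqrt T\le n$. Take a universe of size $|\mathcal X|=n+(200Tn)^2$.

The analyst draws distinct uniformly random points $Y_1,\dots,Y_n\in\mathcal X$ and lets $\mathcal D$ be uniform on them. It encodes $x\in\mathbb R^n$ as a query $q$ with $q(Y_i)=\mathrm{sign}(x_i)$ and fresh uniform signs at all other points. The true value of this query is
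$$\Psi(x)=\frac1n\sum_{i=1}^n\mathrm{sign}(x_i).$$
The analyst runs Algorithm 2 from $X_0=0$. It converts an answer $a$ into a sign with mean $\xi=\mathrm{clip}((\Psi(x)-a)/(2\alpha))$. We call $a$ correct if $|\Psi(x)-a|\le\alpha$.

The sample is $(Y_{i_1},\dots,Y_{i_r})$, for independent uniform indices $i_1,\dots,i_r$. Condition on these indices, on the sample, and on any initial coins of the mechanism. At least $n/2$ indices do not occur in the sample, and we call them *unseen*.

**An ideal interaction.** First suppose that the mechanism receives fresh uniform signs at the unseen points $Y_i$ as well. We keep the definitions of $\Psi$, $\xi$ and correctness. The answer is now independent of the unseen coordinates of $x$.

Condition on $X_t$, and let $\pi_t$ be the conditional probability of a correct answer. For an unseen index $i$, let $\xi^+$ and $\xi^-$ be the values of $\xi$ when the sign of the $i$-th coordinate of $x_t$ is set to $+1$ and $-1$. This pair is independent of $g_{t,i}$. Writing $\phi$ for the standard normal density, we get
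$$u_{t,i}=\phi(X_{t,i}/\sigma_t)\,\mathbf E[\xi^+-\xi^-].$$
We always have $\xi^+\ge\xi^-$. If the answer is correct, neither value is clipped, because $\alpha+2/n\le2\alpha$. In that case $\xi^+-\xi^-=1/(\alpha n)$. Therefore
$$u_{t,i}\ge\frac{\pi_t\,\phi(X_{t,i}/\sigma_t)}{\alpha n}.$$

By Proposition 7.1, $\|X_t\|^2\le200n$ with probability at least $0.98$. On this event, at least $n/4$ unseen coordinates satisfy $X_{t,i}^2\le800$. Hence $\pi_t\le C\alpha\sqrt n\,\|u_t\|$, with $C$ independent of $C_1$. By Proposition 7.1 again, the expected fraction of correct answers is at most $0.02+2C\alpha\sqrt n\,T^{-1/4}\le0.04$ for large $C_1$.

**The real interaction.** Let $F$ be a $[0,1]$-valued function of at least $|\mathcal X|-n$ uniform signs. Fixing one sign changes the mean of $F$ by a degree-one Fourier coefficient, up to sign. By Parseval's identity, at a uniformly random position the expected absolute change is at most $(|\mathcal X|-n)^{-1/2}=1/(200Tn)$. Fixing up to $n$ random positions to prescribed values, one at a time, therefore changes the mean by at most $1/(200T)$ in expected absolute value.

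Fix $x$, and apply this bound to the probability of each of the four outcomes of the pair (generated sign, correctness). The real and ideal laws of the pair are then within total variation distance $1/(100T)$, on average over the unseen points.

In the ideal interaction, $x_t$ is independent of the unseen points. We can thus couple the two interactions step by step, using the same $g_t$, so that all outcomes agree with probability at least $0.99$. The expected fraction of correct answers in the real interaction is at most $0.05$. Markov's inequality completes the proof. ∎

## 8 Hardness of Attacking Stateless Sketches

The two constructions in this section work for every $n$.

### 8.1 Proof of Theorem 1.3(2)

Let $k=\lfloor r/R\rfloor$ and $\delta=(\ln B)/(4R)\le1/4$. The matrix consists of independent blocks $A_1,\dots,A_R\in\mathbb R^{k\times n}$ with independent $\mathcal N(0,1/k)$ entries. On a query $x$, form the intervals
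$$I_j=\big[e^{-2(j-1)\delta}\|A_jx\|,\ e^{2(j-1)\delta}\|A_jx\|\big],\qquad j=1,\dots,R.$$
Let $y_1=\|A_1x\|$, and for $j>1$ let $y_j$ be the point of $I_j$ nearest to $y_{j-1}$. The answer is $\sqrt B\,y_R$. Note that $y_j$ depends only on $A_1x,\dots,A_jx$.

Call $x$ *$j$-good* if $e^{-\delta}\|x\|\le\|A_ix\|\le e^\delta\|x\|$ for every $i\ge j$. For such $x$, we have $I_j\subseteq I_i$ for all $i>j$, and hence $y_R=y_j$. Moreover, $y_j$ is within a factor $e^{(2j-1)\delta}\le\sqrt B$ of $\|x\|$. So the answer is $B$-correct.

Consider an ideal interaction in which the queries of round $j$ are answered by $\sqrt B\,y_j$. There, the queries of round $j$ depend only on the attacker's coins and on $A_1,\dots,A_{j-1}$. By Fact 4.3 and a union bound, every query of every round $j$ is $j$-good, except with probability at most
$$2NR\,e^{-ck\delta^2}\le2NR\exp\big(-\Omega(r\ln^2B/R^3)\big).$$
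Outside this event, induction on the rounds shows that the real and ideal interactions coincide. All answers are then correct. ∎

### 8.2 Proof of Theorem 1.5(2)

Let $k=\lfloor r/2\rfloor$ and $\lambda=\frac12\ln(1+\epsilon)$. The matrix $A$ consists of two blocks $A_1,A_2\in\mathbb R^{k\times n}$ with independent $\mathcal N(0,1/(2k))$ entries. Let $p$ be the density proportional to $(1-v^2)^8$ on $[-1,1]$.

On a query $x$, draw $\zeta\sim p$, set
$$y=\ln\|Ax\|^2+\lambda\zeta,$$
and answer $e^{\lambda+y/2}$. If $Ax=0$, answer $0$. The answer to a nonzero query is correct whenever $|\ln(\|Ax\|^2/\|x\|^2)|\le\lambda$.

**Lemma 8.1 (Shifting the Noise).** *For $|\Delta|\le1/5$, let $J=\{v:|v|<1-2|\Delta|\}$. Then*
$$\Pr[\zeta\notin J]\le C\Delta^8\qquad\text{and}\qquad\int_J\frac{p(v)^2}{p(v+\Delta)}\,dv\le1+C\Delta^2.$$

*Proof.* The first claim follows from $p(v)\le C(1-|v|)^8$.

For the second, write $\bar p(v)=p(v+\Delta)$. On $J$ we have $\bar p(v)\ge c(1-|v|)^8$ and $|p(v)-\bar p(v)|\le C|\Delta|(1-|v|)^7$. Thus $\int_J(p-\bar p)^2/\bar p\le C\Delta^2$. Also,
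$$\int_J\bar p\ge\Pr[|\zeta|<1-3|\Delta|]\ge1-C\Delta^2.$$
Now integrate the identity $p^2/\bar p=2p-\bar p+(p-\bar p)^2/\bar p$ over $J$. ∎

Put $d=\lambda^2k=\Theta(\epsilon^2r)$. Consider an attack with $1\le T\le c_0d^2$ queries, where $c_0$ is a small constant. In particular, $d\ge c_0^{-1/2}$.

Fix the attacker's coins and assume, without loss of generality, that its queries are nonzero. Then $x_t$ is a function of $y_1,\dots,y_{t-1}$. Given $A$, these values have a density, so by induction and Fubini's theorem $A_1x_t$ and $A_2x_t$ are almost surely nonzero.

**The two blocks agree on every query.** Replacing $A$ by $OA$, for a fixed orthogonal matrix $O$, changes neither the law of $A$ nor the transcript. Hence the law of $Ax_t$ is rotation invariant, even though $x_t$ is chosen adaptively. Define
$$\beta_t=\frac{2\|A_2x_t\|^2}{\|Ax_t\|^2}-1,\qquad\Delta_t=-\frac{\ln(1+\beta_t)}{\lambda}.$$
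Then $(1+\beta_t)/2\sim\mathrm{Beta}(k/2,k/2)$. By Fact 4.3, $\mathbf E(\beta_t/\lambda)^2\le C/d$ and $\mathbf E(\beta_t/\lambda)^8\le C/d^4$.

If $|\beta_t|\le\lambda/10$, then $|\Delta_t|\le2|\beta_t|/\lambda\le1/5$. Let $G_t$ be the event that $|\beta_t|\le\lambda/10$ and $|\zeta_t|<1-2|\Delta_t|$. Since $\Delta_t$ is determined before $\zeta_t$ is drawn, Fact 4.3 and Lemma 8.1 show that some $G_t$ fails with probability at most
$$2Te^{-cd}+CT/d^4\le0.01.$$
By Markov's inequality, $\sum_t(2\beta_t/\lambda)^2\le CT/d$ with probability at least $0.99$.

**Change of measure.** Define a ghost interaction with the same law of $A$, in which
$$y_t=\ln(2\|A_2x_t\|^2)+\lambda\zeta_t.$$
At a real outcome $(A,y_1,\dots,y_T)$, the ratio of the real density to the ghost density is $\prod_tp(\zeta_t)/p(\zeta_t+\Delta_t)$. Applying Lemma 8.1 conditionally at each step gives
$$\mathbf E\Big[\prod_t\mathbb 1_{G_t}\,\frac{p(\zeta_t)}{p(\zeta_t+\Delta_t)}\,e^{-C\Delta_t^2}\Big]\le1.$$
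So the product inside the expectation is at most $100$ with probability at least $0.99$. Altogether, there is an event $G$ of real probability at least $0.97$ on which every $G_t$ holds and the density ratio is at most $100e^{CT/d}$.

Let $E$ be the event that $|\ln(2\|A_1x_t\|^2/\|x_t\|^2)|>\lambda/2$ for some $t$. We have $2\|A_1x_t\|^2=(1-\beta_t)\|Ax_t\|^2$, and $|\ln(1-\beta_t)|\le\lambda/5$ on $G$. Thus, on $G$, an incorrect answer implies $E$.

In the ghost interaction the queries are independent of $A_1$. By Fact 4.3, $E$ has ghost probability at most $2Te^{-cd}$. The real probability of an incorrect answer is therefore at most
$$0.03+200\,T\,e^{CT/d-cd}\le0.03+200\,c_0d^2e^{-(c-Cc_0)d}\le0.1,$$
for sufficiently small $c_0$. ∎
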